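# A Newton-type multigrid method for ground states with power-like nonlinearities, uniform in the interaction strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Xie and Yue showed that a nested Newton iteration computes the ground state of a convex nonlinear eigenvalue problem to finite element accuracy in linear time. Their result needs a sufficiently fine initial mesh and an optimal linear solver, and its constants depend on the nonlinearity. We give a modified iteration that is free of these three limitations for repulsive power-like nonlinearities in dimension at most three. The potential is bounded and the domain is a Lipschitz polytope. On a convex polytope, a harmonic trap of fixed shape and arbitrary strength may be added. In a Thomas–Fermi energy norm, the error is bounded by the best approximation errors of the mesh levels, with coarser levels discounted at any prescribed geometric rate. The work is linear if element integrals are exact and have unit cost and the Thomas–Fermi chemical potential is given. All constants are independent of the strengths of the interaction and the trap, and the mesh need not resolve the layers of the ground state.

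## 1 Introduction

Ground states of Bose–Einstein condensates and of related mean-field models solve
$$-\Delta u+Vu+f(u^2)u=\lambda u\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad \int_\Omega u^2=1. \tag{1.1}$$
The main example is the Gross–Pitaevskii equation, where $f(t)=\zeta t$. In applications $\zeta$ is often very large, and $u$ then has thin layers. A fast solver should therefore be insensitive to $\zeta$ as well as to the mesh size.

Multilevel solvers for eigenvalue problems include the two-grid scheme of Xu and Zhou [23] and the multilevel correction methods for (1.1) in [10, 19]. Xie, Xu and Zhang [21] gave an implementation whose asymptotic work is almost that of a linear boundary value problem. Xu, Xie and Yue [22] (see also [20]) apply one Newton step to the pair $(\lambda,u)$ on each level. Assuming that the best approximation errors $\delta_{h_k}(u)$ decrease geometrically, they prove
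$$|\lambda-\lambda^{h_n}|+\|u-u^{h_n}\|_{H^1}\le C\,\delta_{h_n}(u). \tag{1.2}$$
The work is linear if each Newton system can be solved in linear time. The constant, and the required fineness of the initial mesh, depend on the problem. They report that their undamped method does not converge in an example with $\zeta=100$. They introduce a mixing scheme for such cases, but do not prove (1.2) for it.

Global convergence to the ground state is known for gradient methods at the continuous level [9], and for gradient and splitting methods on discretizations with a maximum principle [7, 12]. Less is known about the dependence on parameters. For rapidly rotating condensates, Henning, Persson and Pilichos [8] obtain parameter-explicit error estimates under mesh resolution conditions. The work closest to ours is by Zheng and Zhang [24]. They introduce a Thomas–Fermi metric and prove that, for the one-dimensional harmonic trap, the Hessian at the ground state has a condition number bounded independently of $\zeta$. This gives a uniform local rate when the metric is inverted exactly. In three dimensions they observe uniform iteration counts numerically.

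We prove a global and uniform version of (1.2) in dimensions one to three. We assume that $f$ is power-like and that $V$ is bounded, apart from a harmonic trap of arbitrary strength when $\Omega$ is convex. For any prescribed $\theta\in(0,1)$, a fixed number of inexpensive steps per level gives
$$\|u-u^{h_n}\|_W+\Lambda^{-1/2}|\lambda-\lambda^{h_n}|\le C\max_{0\le k\le n}\theta^{\,n-k}\inf_{v\in V_{h_k}}\|u-v\|_W . \tag{1.3}$$
Here $\|\cdot\|_W$ is an explicit weighted $H^1$ norm, $\Lambda\approx\|u\|_W^2$, and $V_{h_0}=\{0\}$. If the best approximation errors decrease by at most the factor $1/\theta$ per level, the maximum is attained at $k=n$ and (1.3) has the form (1.2). Neither $C$ nor the number of steps depends on the strength of the interaction or of the trap. The iteration starts from a hat function on a mesh whose size is comparable to the radius of the condensate. It needs no nonlinear coarse solve, no discrete maximum principle and no resolution of the layers. Its work is linear in the cost model of Section 4.3.

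We change the Newton step of [22] in three ways.

1. The nonlinearity is truncated between explicit bounds for $u$, a device from the method of sub- and supersolutions [17].
2. The linearized normalization is imposed as an inequality, as in the convex–concave procedure [13].
3. The inverse Jacobian block is replaced by a BPX-type preconditioner [1] for a Thomas–Fermi operator. This operator is a fixed-coefficient analogue of the metric in [24], and its layer scale is the one found in [4, 11].

The main new ingredient is the global stability estimate in Theorem 3.4. We turn it into a rate by the error bound argument of Luo and Tseng [14].

Section 2 proves uniform properties of the ground state. Section 3 analyzes the truncated iteration. Section 4 gives the multigrid method with its error and work estimates, and Section 5 discusses the scope of the result.

## 2 Preliminaries and uniform properties of the ground state

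We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2(\Omega)$, and we set $t_\pm=\max\{\pm t,0\}$ and $\rho(x)=\operatorname{dist}(x,\partial\Omega)$. The following assumptions hold throughout.

- **(A1)** $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded connected Lipschitz polytope with $0\in\overline\Omega$.
- **(A2)** $V=U+Z$, where $0\le Z\le Z_{\max}$ is measurable, $U=sq$ with $s\ge0$, and $q$ is a positive definite quadratic form. If $s>0$, then $\Omega$ is convex.
- **(A3)** $f\in C^1(0,\infty)$ is positive, $f(0)=0$, and $\sigma^{-1}f(t)\le tf'(t)\le\sigma f(t)$ for some $\sigma\ge1$.

Assumption (A3) covers all finite sums $\sum_i\zeta_it^{\alpha_i}$ with $\alpha_i\in[1/\sigma,\sigma]$ and arbitrary $\zeta_i>0$. The inverse $\phi=f^{-1}$ also satisfies (A3). Hence
$$\alpha^{1/\sigma}g(t)\le g(\alpha t)\le\alpha^\sigma g(t)\qquad(\alpha\ge1,\ g\in\{f,\phi\}). \tag{2.1}$$

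Let $F(t)=\int_0^tf$. The ground state $u\ge0$ minimizes
$$E(v)=\frac12\int_\Omega\big(|\nabla v|^2+Vv^2+F(v^2)\big)$$
over $v\in H_0^1(\Omega)$ with $\|v\|_0=1$. As usual (cf. [2]), it exists by the direct method, is unique by strict convexity in $v^2$, and solves (1.1) with $\lambda>0$. Since $-\Delta u\le\lambda u$, it is bounded. It is therefore continuous on $\overline\Omega$ and positive in $\Omega$.

Let $\mathcal T_{h_1}$ be any conforming simplicial mesh of $\Omega$, and let $\mathcal T_{h_k}$ be its shape-regular uniform refinements, with $h_k=2^{1-k}h_1$. Let $V_{h_k}\subset H_0^1(\Omega)$ be the Lagrange space of degree $p$, with dimension $N_k$.

We call $\Omega,\mathcal T_{h_1},p,q,\sigma,Z_{\max}$ the *fixed data*. Unless stated otherwise, constants, including those in $\lesssim$ and $\approx$, depend only on the fixed data and on the parameters $K,\tau,\theta$ once these have been chosen. **They never depend on $f$, $s$, $Z$ or the level.** We also fix a ball $B_*=B(x_*,\vartheta)$ with $B(x_*,2\vartheta)\subset\Omega$ and $q\le\frac12$ on $B_*$.

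We use the following classical facts, all of which are invariant under dilation.

- Hardy's inequality $\|v/\rho\|_0\lesssim\|\nabla v\|_0$ holds on $H_0^1(\Omega)$. If $\Omega$ is convex, then also $|v|_{H^2}\le\|\Delta v\|_0$ [6].
- Let $|c|\le\varrho^{-2}$ on $B(x,4\varrho)$. Nonnegative solutions of $-\Delta v+cv=0$ there satisfy the Harnack inequality $\sup_{B(x,\varrho)}v\lesssim\inf_{B(x,\varrho)}v$. Nonnegative supersolutions satisfy the weak Harnack inequality $\varrho^{-d}\int_{B(x,2\varrho)}v\lesssim\inf_{B(x,\varrho)}v$ [5, Theorems 8.18 and 8.20].
- There are projections $I_h$ onto $V_h$ that are $L^2$-stable on element patches and satisfy $\|v-I_hv\|_0\lesssim h\|\nabla v\|_0$ on $H_0^1$ and $\|\nabla(v-I_hv)\|_0\lesssim h|v|_{H^2}$ on $H^2\cap H_0^1$ [3].

### 2.1 Scales

The Thomas–Fermi chemical potential $\nu>0$ is defined by
$$\Phi(\nu)=1,\qquad \Phi(t)=\int_\Omega\phi\big((t-U)_+\big).$$
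Set
$$\Lambda=\max\{\nu,\sqrt s,1\},\qquad R=\min\{1,\sqrt{\Lambda/s}\},\qquad \kappa=(\Lambda/R)^{2/3},$$
with $R=1$ if $s=0$, and set
$$a=(\nu-U)_+,\qquad w=|U-\nu|+\kappa .$$
The length $R$ measures the radius of the condensate.

The substitution $v\mapsto R^{d/2}v(R\,\cdot)$ replaces $\Omega$ by $\Omega/R$, $s$ by $sR^4$, and $f$ by $R^2f(R^{-d}\,\cdot)$. It multiplies $\lambda,\nu,\Lambda,\kappa,Z$ by $R^2$. Our algorithms and final estimates are covariant under it. **We work in these rescaled units unless $R$ appears explicitly.**

After rescaling, either the domain is unchanged and $s\le\Lambda$, or it is a convex dilate containing the original domain and $s=\Lambda$. In both cases $\Lambda=\max\{\nu,1\}$. With $r=\Lambda^{-1/3}\le1$ we have $\kappa=r^{-2}=r\Lambda$, and
$$\Lambda|x|^2\lesssim U+\Lambda\ \text{ in }\Omega,\qquad |\nabla U|\lesssim\sqrt{\Lambda U}\lesssim w/r\ \text{ in }\mathbb R^d,\qquad U\le\Lambda/2\ \text{ in }B_*. \tag{2.2}$$
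In particular,
$$w(x)\approx w(x')\qquad\text{if }|x-x'|\lesssim r. \tag{2.3}$$
For subsets of $\Omega$ we also have
$$|\{\rho<t,\ |x|<L\}|\le C_Lt,\qquad |\{|U-t_1|\le t\}|\lesssim t/\Lambda\quad(t_1\approx\Lambda,\ t\lesssim\Lambda). \tag{2.4}$$
The first bound holds because $\Omega$ is either fixed or convex. The second set is uniformly bounded by (2.2), and by homogeneity of $U$ it meets each ray from $0$ in a set of length $O(t/\Lambda)$.

### 2.2 Pointwise bounds and coercivity

**Lemma 2.1.** *We have $\lambda\lesssim\Lambda$ and $\phi(\Lambda)\gtrsim1$, and $\phi(\Lambda)\approx1$ if $\nu\ge1$. There is a constant $K_0\ge\max\{1,Z_{\max}\}$ such that*
$$|\lambda-\nu|\le K_0\kappa,\qquad \nu-U-K_0\kappa-K_0\rho^{-2}\le f(u^2)\le a+K_0\kappa .$$

*Proof. Step 1.* For $x\in\Omega$ we claim that
$$f(u(x)^2)\ge\lambda-\sup_{B(x,\varrho)}V-C\varrho^{-2}\qquad(0<\varrho<\rho(x)), \tag{2.5}$$
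$$f(u(x)^2)\le\Big(\lambda-\inf_{B(x,\varrho)}U\Big)_++C\varrho^{-2}\qquad(\varrho>0). \tag{2.6}$$

For (2.5), let $\varphi$ be the first Dirichlet eigenfunction of the ball, with maximum $\varphi(x)=1$ and eigenvalue $C\varrho^{-2}$. Put $t=\min u/\varphi\le u(x)$. If $f(t^2)$ were smaller than the right side of (2.5), then $u-t\varphi\ge0$ would be strictly superharmonic near an interior zero. This is impossible.

For (2.6), use the Keller–Osserman barrier $\varphi=(1-|\cdot-x|^2/\varrho^2)^{-\sigma}$, which satisfies $\Delta\varphi\le C\varrho^{-2}\varphi^{1+2/\sigma}$. The maximum $t\ge u(x)$ of $u/\varphi$ is attained inside $B(x,\varrho)\cap\Omega$. At that point $f(u^2)\ge f(t^2)\varphi^{2/\sigma}$ by (2.1). If $f(t^2)$ exceeded the right side of (2.6), then $u-t\varphi\le0$ would be strictly subharmonic near an interior zero. This is again impossible.

*Step 2.* The set $\{U<\Lambda\}\cap\Omega$ has bounded measure and $\Phi(\Lambda)\ge1$, so $\phi(\Lambda)\gtrsim1$. At some point of $B_*$ we have $u^2\le|B_*|^{-1}\lesssim\phi(\Lambda)$, and thus $f(u^2)\lesssim\Lambda$. Applying (2.5) there with $\varrho=\vartheta/2$ gives $\lambda\lesssim\Lambda$.

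By (2.2), $U$ oscillates by $O(\kappa)$ on any ball of radius $r$ that meets $\{U\le\lambda\}$. Taking $\varrho=\min\{\rho/2,r\}$ in (2.5) and $\varrho=r$ in (2.6), we get
$$\lambda-U-C\kappa-C\rho^{-2}\le f(u^2)\le(\lambda-U)_++C\kappa. \tag{2.7}$$
It remains to show that $|\lambda-\nu|\lesssim\kappa$. This is clear if $\nu<1$.

*Step 3.* Let $\nu=\Lambda\ge1$. Then $1\ge|B_*|\phi(\Lambda/2)$, so $\phi(\Lambda)\approx1$, and $u\lesssim1$ by (2.7). For $3\nu/4\le t\lesssim\Lambda$ we have $\phi'(t-U)\approx1/\Lambda$ on $B_*$. Hence
$$|\Phi(t)-1|\gtrsim|t-\nu|/\Lambda\qquad(0\le t\lesssim\Lambda). \tag{2.8}$$
The lower bound in (2.7) on $\{\rho\ge r\}$, together with (2.4), gives $1\ge\Phi(\lambda-C\kappa)-Cr$. By (2.8), $\lambda\le\nu+C\kappa$.

For the converse, put $\lambda'=\max\{\lambda,\nu/2\}$ and $\chi=\min\{1,(U-\lambda')_+/\kappa\}$. Testing (1.1) with $\chi^2u$ gives
$$\int(U-\lambda)\chi^2u^2\le\int|\nabla\chi|^2u^2 .$$
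Here $|\nabla\chi|^2\lesssim\kappa$, and $\nabla\chi$ is supported on a set of measure $O(r)$. Thus $\int_{\{U\ge\lambda'+\kappa\}}u^2\lesssim r$. Using (2.7) on the remaining set, we obtain $1\le\Phi(\lambda'+C\kappa)+Cr$, so $\lambda'\ge\nu-C\kappa$. Either $\lambda'=\lambda$ or $\nu\lesssim\kappa$. In both cases $\nu-\lambda\lesssim\kappa$. ∎

Fix $K\ge K_0$ and define the explicit functions
$$\underline u=\phi\big((\nu-U-K\kappa-K\rho^{-2})_+\big)^{1/2},\qquad \overline u=\phi(a+K\kappa)^{1/2},\qquad W=(U-\nu)_++6\sigma(a+K\kappa).$$
Then $\underline u\le u\le\overline u$ and $w\le W\lesssim w$. Put
$$A=-\Delta+W,\qquad \|v\|_W^2=\langle Av,v\rangle,\qquad \delta_h=\inf_{v\in V_h}\|u-v\|_W ,$$
and let $P_h$ be the $A$-orthogonal projection onto $V_h$. Further, put
$$Y=V-\lambda+f(u^2),\qquad H=-\Delta+Y,\qquad Q(v)=\langle Hv,v\rangle,\qquad \omega=W-Y .$$
Since $Hu=0$, we have $Q(v)=\int u^2|\nabla(v/u)|^2$ for $v\in C_c^\infty(\Omega)$. In particular $Q\ge0$. Lemma 2.1 gives
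$$2\sigma f(\overline u^2)\le\omega\lesssim a+\kappa,\qquad Au=\omega u,\qquad \|u\|_W^2\approx\Lambda. \tag{2.9}$$
For the last relation, note first that $1\le\|u\|_W^2=(\omega u,u)\lesssim\Lambda$. For large $\Lambda$, we have $\underline u\gtrsim1$ and $W\gtrsim\Lambda$ on $B_*$.

Define the bulk region
$$G=\{x\in\Omega:\ a\ge4K\max\{\kappa,\rho^{-2}\}\}.$$
For small $\eta>0$ and convex $\Omega$, let $\Omega_\eta$ be the convex set $\{\rho>\eta,\ |x|<1/\eta\}$. If $\Omega$ is not convex, it is the fixed original domain, and we let $\Omega_\eta\Subset\Omega$ be a fixed connected Lipschitz domain containing that set.

**Lemma 2.2.** *For all $e\in H_0^1(\Omega)$ the following hold.*

*(i) There is a constant $\Lambda_0>1$ such that $\|e\|_W^2\lesssim Q(e)+\int_Gwe^2$ whenever $\Lambda\ge\Lambda_0$.*

*(ii) If $\Lambda\le\Lambda_1$, then $\inf_{c\in\mathbb R}\|e-cu\|_W^2\le C(\Lambda_1)\,Q(e)$.*

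*Proof.* We have $|Y|\lesssim w$ everywhere, and $Y\gtrsim w$ where $U\ge\nu+2K\kappa$. Hardy's inequality gives $\int_{\{w\rho^2<\eta_0^2\}}we^2\lesssim\eta_0^2\|\nabla e\|_0^2$. For a small fixed $\eta_0$, it follows that
$$\|e\|_W^2\lesssim Q(e)+\int_\Sigma we^2,\qquad \Sigma=\{U<\nu+2K\kappa,\ w\rho^2\ge\eta_0^2\}. \tag{2.10}$$
By density, it suffices to prove (i) and (ii) for $e\in C_c^\infty(\Omega)$.

(ii) We have $\Sigma\subset\Omega_\eta$ for some $\eta=\eta(\Lambda_1)$. On $\Omega_\eta$, Harnack's inequality gives $\sup u\le C(\Lambda_1)\inf u$. Let $c$ be the mean of $e/u$ over $\Omega_\eta$. Poincaré's inequality gives $\int_{\Omega_\eta}(e-cu)^2\le C(\Lambda_1)Q(e)$. Now apply (2.10) to $e-cu$ and use $Q(e-cu)=Q(e)$.

(i) There is a constant $t_0\in(0,\frac12]$ such that each $x\in\Sigma$ has a vector $b$ with $|b|\lesssim1$ and, for $0\le t\le t_0$,
$$\rho(x+tb)\gtrsim\rho(x)+t,\qquad (\nu-U)(x+tb)\ge(1-t)(\nu-U(x))+t\nu/2 .$$
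If $s>0$, take $b=x_*-x$ and use the concavity of $\rho$ and $\nu-U$. If $s=0$, take the inward axis of a Lipschitz chart near the boundary, and $b=0$ elsewhere.

Put $\ell=w(x)^{-1/2}\le r$ and $x'=x+L\ell b$. We will choose $L$ large, and then $\Lambda_0$ so large that $Lr\le t_0$. We claim that
$$a(x')\ge\max\{8K\kappa,\ w(x)/4\}.$$
If $a(x)\ge16K\kappa$, this follows from $a(x')\ge a(x)/2$. Otherwise $w(x)\le17K\kappa$, so $\ell\nu\gtrsim\kappa$, and $a(x')\ge-2K\kappa+L\ell\nu/2\ge8K\kappa$ for large $L$. This proves the claim.

It follows that $a(x')\rho(x')^2\gtrsim L^2$. For large $L$ and a small constant $c$, (2.2) now shows that $B(x',c\ell)\subset G$. We also take $c$ so small that the $2c\ell$-neighbourhood of the segment $[x,x']$ lies in $\Omega$.

Let $T_x$ be the $c\ell$-neighbourhood of this segment. It is convex and has diameter $O(\ell)$. By (2.3), $|Y|\lesssim w\approx\ell^{-2}$ on the larger neighbourhood, so Harnack's inequality gives $u\approx u(x)$ on $T_x$. Poincaré's inequality for $e/u$ on $T_x$ then yields
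$$\int_{B(x,c\ell)}we^2\lesssim\int_{T_x}u^2|\nabla(e/u)|^2+\int_{T_x\cap G}we^2 .$$
By Vitali's lemma, we can choose points $x_i\in\Sigma$ such that the balls $B(x_i,c\ell_i)$ cover $\Sigma$ and the balls $B(x_i,c\ell_i/5)$ are disjoint. Intersecting sets $T_{x_i}$ have comparable $\ell_i$ by (2.3), so these sets have bounded overlap. Summing over $i$ and using (2.10) proves (i). ∎

## 3 Truncated Newton-type iteration for nonlinear eigenvalue problems

For $v\in H_0^1(\Omega)$, write
$$z=\pi v=\min\{\overline u,\max\{\underline u,v\}\},\qquad e=v-u .$$
The function $z$ is nonnegative and lies pointwise between $u$ and $v$. Put $\lambda_0=\nu-2K\kappa$, so that
$$\mu_*:=\lambda-\lambda_0\in[K\kappa,3K\kappa].$$
With $\Psi(t)=\frac12[(V-\lambda_0)t^2+F(t^2)]$, define the truncated energy and mass defect
$$J(v)=\frac{\lambda_0}2+\frac12\|\nabla v\|_0^2+\int_\Omega\Big[\Psi(z)+\Psi'(z)(v-z)+\frac W2(v-z)^2\Big],$$
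$$\mathcal M(v)=(v,z)-\frac12\|z\|_0^2-\frac12=\max_{\underline u\le\xi\le\overline u}\Big[(v,\xi)-\frac12\|\xi\|_0^2-\frac12\Big]. \tag{3.1}$$
Their derivatives are
$$J'(v)=-\Delta v+(V-\lambda_0+f(z^2))z+W(v-z),\qquad \mathcal M'(v)=z .$$
Thus $J(u)=E(u)$, $\mathcal M(u)=0$ and $J'(u)=\mu_*u$.

On $[\underline u,\overline u]$ we have $\Psi''\le V-\lambda_0+(1+2\sigma)f(\overline u^2)\le W$. Also, $\mathcal M$ is convex. Consequently
$$J(v+y)\le J(v)+\langle J'(v),y\rangle+\tfrac12\|y\|_W^2,\qquad (u,e)\le\mathcal M(v)\le(z,e). \tag{3.2}$$
We call $v$ *feasible* if $\mathcal M(v)\ge0$, and we write $\mathcal E(v)=J(v)-E(u)$.

The next lemma takes the place of the Taylor expansion in the usual analysis of Newton's method. It holds for errors of any size.

**Lemma 3.1.** *For each $v\in H_0^1(\Omega)$ there is a function $D$ such that*
$$J'(v)-\mu_*z=(H+D)e,\qquad 0\le D\le\omega,\qquad De^2\ge v_-^2,\qquad D\gtrsim w\ \text{ on }G .$$

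*Proof.* Let $g(t)=f(t^2)$. Since $Hv=He$,
$$J'(v)-\mu_*z=He+(g(z)-g(u))z+\omega(v-z).$$
Write $z-u=\alpha e$ with $0\le\alpha\le1$, taking $\alpha=0$ where $z=u$. Set
$$D=\alpha D_1+(1-\alpha)\omega,\qquad D_1=z\,\frac{g(z)-g(u)}{z-u}=z\,g'(\xi)\ge0,$$
where $\xi$ lies between $z$ and $u$.

If $z<u$, then $D_1\le2\sigma g(\xi)$ by (A3). If $z>u$, then (2.1) gives $g(u)\ge(u/z)^{2\sigma}g(z)$, and hence $D_1\le2\sigma g(z)$. In both cases $D_1\le\omega$ by (2.9). Next, $De^2\ge\omega(v-z)e\ge(v-z)^2\ge v_-^2$.

On $G$ we have $a/2\le g(\underline u)\le g(\overline u)\le5a/4$ and $a\approx w$. Therefore $\underline u\approx\overline u$ there, and $D_1\ge\frac2\sigma(\underline u/\overline u)\,g(\underline u)\gtrsim w$. Since also $\omega\gtrsim w$ on $G$, the proof is complete. ∎

**Lemma 3.2.** *Every feasible $v$ satisfies $\mathcal E(v)\ge0$. For each $C_0$ there is $C_1$ such that every feasible $v$ with $\mathcal E(v)\le C_0\Lambda$ satisfies*
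$$\|e\|_W\le C_1\sqrt\Lambda. \tag{3.3}$$

*Proof.* Let $D_\alpha$ be the function that Lemma 3.1 assigns to $u+\alpha e$. Integration along the segment gives
$$\mathcal E(v)=\mu_*\mathcal M(v)+\frac12Q(e)+\int_0^1\alpha\,(D_\alpha e,e)\,d\alpha .$$
All three terms are nonnegative. For $\Lambda\ge\Lambda_0$, (3.3) follows from Lemma 2.2(i).

Let $\Lambda<\Lambda_0$, and allow constants to depend on $C_0$. By Lemma 2.2(ii), $e=cu+e'$ with $\|e'\|_W\lesssim1$. By (3.2) and $\mu_*\ge1$, we have $c\le\mathcal M(v)+\|e'\|_0\lesssim1$.

For a lower bound, note that $(u+\alpha e)_-$ is nondecreasing in $\alpha$. The integral above is therefore at least $\frac12\|(u+e/2)_-\|_0^2$. Hence $(1+c/2)_-\le\|(u+e/2)_-\|_0+\|e'\|_0\lesssim1$, and so $|c|\lesssim1$. ∎

In the rest of this section, constants may depend on $C_1$. Put $\|g\|_*=\|w^{-1/2}g\|_0$, so that $|(g,\xi)|\le\|g\|_*\|\xi\|_W$.

**Lemma 3.3.** *Under (3.3) we have $\|z\|_*\lesssim\Lambda^{-1/2}$. Moreover, $\sqrt\Lambda\,\|z-u\|_*\to0$ as $\Lambda\to\infty$, uniformly in $v,f,s,Z$.*

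*Proof.* The case $\nu<1$ is immediate, so let $\nu=\Lambda$ and $0<\eta\le1$. Where $w\le\Lambda$, (2.1) gives $\overline u^2\lesssim(w/\Lambda)^{1/\sigma}$. By (2.4), $|\{w\le t\}|\lesssim t/\Lambda$ for $t\le\Lambda$. A dyadic summation gives the first of the following bounds, and (3.3) gives the second:
$$\int_{\{w\le\eta\Lambda\}}\frac{\overline u^2}{w}\lesssim\frac{\eta^{1/\sigma}}\Lambda,\qquad \int_{\{w\ge\Lambda/\eta\}}\frac{e^2}{w}\lesssim\frac{\eta^2}\Lambda .$$
With $\eta=1$, $\|u\|_0=1$ and $z\le\min\{\overline u,u+|e|\}$, they prove the first assertion.

The set $\{\eta\Lambda<w<\Lambda/\eta\}$ lies in a ball of radius $C_\eta$. Its part with $\rho<r$ has measure at most $C_\eta r$, and $\overline u\lesssim1$. Where $\rho\ge r$, we have $f(\overline u^2)-f(\underline u^2)\le3Kr\Lambda$. Since $\phi'(t)\lesssim\Lambda^{-1/\sigma}t^{1/\sigma-1}$ for $t\lesssim\Lambda$, it follows there that
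$$(z-u)^2\le\overline u^2-\underline u^2\lesssim r^{1/\sigma}.$$
Altogether, $\Lambda\|z-u\|_*^2\lesssim\eta^{1/\sigma}+\eta^2+C_\eta r^{1/\sigma}$. Let $r\to0$ and then $\eta\to0$. ∎

Let $\mathcal B:V_h'\to V_h$ be symmetric and positive definite, with
$$\|y\|_W^2\le\langle\mathcal B^{-1}y,y\rangle\lesssim\|y\|_W^2\qquad(y\in V_h). \tag{3.4}$$
Such an operator is constructed in Section 4.1.

**Algorithm 3.1 (Truncated Newton-type step).**

1. Given a feasible $v\in V_h$, set $z=\pi v$ and compute $\mathcal BJ'(v)$ and $\mathcal Bz$.
2. Set
$$\mu=\max\Big\{0,\ \frac{(z,\mathcal BJ'(v))-\mathcal M(v)}{(z,\mathcal Bz)}\Big\},\qquad y=-\mathcal B\big(J'(v)-\mu z\big).$$
3. Return $v^+=v+y$ and $\lambda^+=\lambda_0+\min\{\mu,3K\kappa\}$.

Feasibility gives $(z,v)\ge\frac12$, so the denominator is positive. The pair $(\mu,y)$ solves
$$\mathcal B^{-1}y-\mu z=-J'(v)\ \text{ in }V_h',\qquad \mathcal M(v)+(z,y)\ge0,\qquad \mu\,[\mathcal M(v)+(z,y)]=0. \tag{3.5}$$
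When $z=v$ and $\mu>0$, this is the bordered Newton system of [22] with its Jacobian block replaced by $\mathcal B^{-1}$. By convexity of $\mathcal M$, the new iterate $v^+$ is feasible. From (3.2), (3.4) and (3.5),
$$J(v)-J(v^+)\ge\mu\,\mathcal M(v)+\tfrac12\|y\|_W^2. \tag{3.6}$$

**Theorem 3.4.** *For each $C_1$ there is a constant $h_*\in(0,1]$ with the following property. If $h\le h_*$ and $v\in V_h$ is feasible and satisfies (3.3), then*
$$\|v-u\|_W+\Lambda^{-1/2}|\lambda^+-\lambda|\lesssim\|y\|_W+\delta_h. \tag{3.7}$$

*Proof.* Put $\varepsilon=\|y\|_W$, $t=\mu-\mu_*$, $S=H+D$ and $\mathcal R=Se-tz$. The operator $S=A-(\omega-D)$ is bounded with respect to $\|\cdot\|_W$. By (3.5) and Lemmas 3.1 and 3.3,
$$|\langle\mathcal R,\xi\rangle|\lesssim\varepsilon\|\xi\|_W\quad(\xi\in V_h),\qquad \mathcal M(v)\lesssim\Lambda^{-1/2}\varepsilon\quad\text{if }\mu>0. \tag{3.8}$$
Also, $|\lambda^+-\lambda|\le\min\{|t|,3K\kappa\}$. In particular, the left side of (3.7) is $O(\sqrt\Lambda)$ on every mesh.

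*Case 1: $\Lambda\ge\Lambda_1$, where $\Lambda_1\ge\Lambda_0$ is a large constant.* We may assume that $\delta_h/\sqrt\Lambda$ is below a small constant, since otherwise (3.7) is immediate. Lemma 3.3 then gives
$$(z,P_hu)\ge1-\|z-u\|_*\|u\|_W-\|z\|_*\delta_h\ge\tfrac12 .$$
Taking $\xi=P_hu$ in (3.8), we find
$$|t|\lesssim\sqrt\Lambda\,(\|e\|_W+\varepsilon). \tag{3.9}$$
Next take $\xi=v-P_hu=e+(u-P_hu)$. By Lemmas 2.2(i), 3.1 and 3.3, and by (3.9),
$$c\|e\|_W^2\le\langle Se,e\rangle\le t\,(z,e)+C(\|e\|_W+\varepsilon)(\varepsilon+\delta_h).$$
If $t\le0$, then $t(z,e)\le0$ by (3.2) and feasibility. If $t>0$, then $\mu>0$, and (3.2) and (3.8) give
$$(z,e)=(u,e)+(z-u,e)\le C\Lambda^{-1/2}\varepsilon+\|z-u\|_*\|e\|_W .$$
In both cases,
$$\|e\|_W^2\lesssim(\|e\|_W+\varepsilon)\big(\varepsilon+\delta_h+\sqrt\Lambda\,\|z-u\|_*\|e\|_W\big).$$
By Lemma 3.3, the last term can be absorbed if $\Lambda_1$ is large. Together with (3.9), this proves (3.7). No condition on $h$ was used.

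*Case 2: $\Lambda\le\Lambda_1$.* Now $\omega$, $\|u\|_W$ and $\|e\|_W$ are $O(1)$. So are the $L^2$ and $L^4$ norms of $z$. Let $\|\mathcal R\|$ be the norm of $\mathcal R$ as a functional on $(H_0^1(\Omega),\|\cdot\|_W)$, and put $X=\varepsilon+\|\mathcal R\|$. We first show that
$$\|e\|_W+|t|\lesssim X. \tag{3.10}$$

Let $\bar z=\int_0^1\pi(u+\alpha e)\,d\alpha\ge0$. Then
$$\mathcal M(v)=(\bar z,e),\qquad \|\bar z\|_0\lesssim1,\qquad (\bar z,u)\ge\int_0^1(1-\alpha\|e\|_0)_+\,d\alpha\gtrsim1 .$$
There are $\psi\in H_0^1(\Omega)$ and $\beta\ge0$ with
$$\psi\ge0,\qquad\|\psi\|_W=1,\qquad S\psi=\beta\bar z .$$
Indeed, if $D=0$, take a multiple of $u$ and $\beta=0$. Otherwise $S$ is positive definite, and testing with the negative part shows that $S^{-1}\bar z\ge0$.

Testing $S\psi=\beta\bar z$ with $u$ gives $\beta\lesssim1$. Testing it with $\psi$ gives $1=((\omega-D)\psi+\beta\bar z,\psi)\lesssim\|\psi\|_0$.

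We claim that $(z,\psi)\gtrsim1$. By Hardy's inequality and (2.2),
$$\|\xi\|_{L^2(\Omega\setminus\Omega_\eta)}\lesssim\eta\|\xi\|_W\qquad(\xi\in H_0^1(\Omega)).$$
Feasibility means $\int(2vz-z^2)\ge1$, and $2vz-z^2\le v^2$ pointwise. For a small fixed $\eta$, we therefore have $2\int_{\Omega_\eta}vz\ge\frac12$, and both $z$ and $\psi$ are bounded below in $L^2(\Omega_\eta)$. They are bounded above in $L^4$, so by interpolation they are bounded below in $L^1(\Omega_\eta)$. Since $S\psi\ge0$, the weak Harnack inequality along chains of balls gives $\inf_{\Omega_\eta}\psi\gtrsim1$. The claim follows.

Testing $\mathcal R$ with $\psi$ gives
$$t\,(z,\psi)=\beta\mathcal M(v)-\langle\mathcal R,\psi\rangle .$$
If $\mu>0$, this and (3.8) yield $|t|+\mathcal M(v)\lesssim X$. If $\mu=0$, then $t=-\mu_*\le-1$, and the identity yields $1\le|t|\lesssim\|\mathcal R\|$. Since $\mathcal M(v)\lesssim1$, we again have $|t|+\mathcal M(v)\lesssim X$.

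Consequently,
$$Q(e)\le\langle Se,e\rangle=t(z,e)+\langle\mathcal R,e\rangle\lesssim X\|e\|_W .$$
By Lemma 2.2(ii), $e=cu+e'$ with $\|e'\|_W^2\lesssim X\|e\|_W$. From $c(\bar z,u)=\mathcal M(v)-(\bar z,e')$ we get $|c|\lesssim X+\|e'\|_W$. This proves (3.10).

We finish with a duality argument in the manner of Schatz [18]. Let
$$\eta_h=\sup_{\|g\|_0=1}\|(I-P_h)A^{-1}g\|_W,$$
so that $\|\xi-P_h\xi\|_0\le\eta_h\|\xi\|_W$. For $\xi\in H_0^1(\Omega)$,
$$\langle\mathcal R,\xi\rangle=\langle\mathcal R,P_h\xi\rangle+\langle A(P_hu-u),\xi-P_h\xi\rangle-\big((\omega-D)e+tz,\ \xi-P_h\xi\big).$$
Hence $\|\mathcal R\|\lesssim\varepsilon+\delta_h+\eta_h(\|e\|_W+|t|)$. In view of (3.10), it remains to show that $\eta_h\to0$ as $h\to0$, uniformly in $f,s,Z$.

Let $\xi=A^{-1}g$ with $\|g\|_0=1$, so that $\|\xi\|_W\le1$. By (2.2), $|\nabla W|\lesssim W$. Testing $A\xi=g$ with $W\xi$ therefore gives $\|W\xi\|_0\lesssim1$, and thus $\|\Delta\xi\|_0\lesssim1$. If $s=0$, the domain is fixed and these functions lie in a fixed compact subset of $H_0^1(\Omega)$, which suffices. If $s>0$, the domain is convex and $|\xi|_{H^2}\lesssim1$. For $h\le1$, local stability of $I_h$ and (2.3) then give
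$$\|\xi-I_h\xi\|_W^2\lesssim h^2|\xi|_{H^2}^2+\|W\xi\|_0\|\xi-I_h\xi\|_0\lesssim h .$$
This completes the proof. ∎

## 4 Multigrid method based on the truncated iteration

### 4.1 One step on a single level

Let $\varphi_{j,i}$ be the nodal basis functions of $V_{h_j}$. With a damping parameter $\tau>0$, define
$$\mathcal B_kg=\tau\sum_{j=1}^k\sum_i\frac{\langle g,\varphi_{j,i}\rangle}{c_{j,i}}\,\varphi_{j,i},\qquad c_{k,i}=\|\varphi_{k,i}\|_W^2,\qquad c_{j,i}=\frac{\|\varphi_{j,i}\|_W^4}{\|\nabla\varphi_{j,i}\|_0^2}\quad(j<k).$$
The weights suppress a coarse level wherever the reaction term dominates on that level. Robust multigrid for a constant reaction coefficient is classical [15], but our coefficient varies strongly, so we give a proof. We use the multilevel norm equivalence [16]
$$\|\nabla v\|_0^2\approx\inf\Big\{\sum_{j=1}^kh_j^{-2}\|v_j\|_0^2:\ v=\sum_{j=1}^kv_j,\ v_j\in V_{h_j}\Big\}\qquad(v\in V_{h_k}). \tag{4.1}$$

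**Lemma 4.1.** *There is a constant $\tau_0>0$ such that, for each fixed $\tau\in(0,\tau_0]$, the operators $\mathcal B_k$ satisfy (3.4).*

*Proof.* By the additive Schwarz identity, $\tau\langle\mathcal B_k^{-1}v,v\rangle$ is the minimum of $\sum c_{j,i}\alpha_{j,i}^2$ over all representations $v=\sum_jv_j$ with $v_j=\sum_i\alpha_{j,i}\varphi_{j,i}$. We show that this minimum is equivalent to $\|v\|_W^2$, with constants independent of $\tau$.

Recall that $W\approx|U-\nu|+\kappa$, where $U-\nu$ is a polynomial of degree at most two. By compactness on the reference simplex, every element $T$ and every polynomial $\xi$ of degree at most $p$ satisfy
$$\int_TW\xi^2\approx\max_TW\int_T\xi^2. \tag{4.2}$$
Thus $\|\varphi_{j,i}\|_W^2\approx h_j^{d-2}(1+h_j^2W_{j,i})$, where $W_{j,i}$ is the maximum of $W$ on the support of $\varphi_{j,i}$.

Consider any representation of $v$. By (4.1) and finite overlap, $\|\nabla v\|_0^2+\int Wv_k^2\lesssim\sum c_{j,i}\alpha_{j,i}^2$. Pointwise,
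$$W\Big(\sum_{j<k}v_j\Big)^2\le\Big(\sum_{j<k}\frac{h_j^2W}{(1+h_j^2W)^2}\Big)\sum_{j<k}h_j^{-2}(1+h_j^2W)^2v_j^2 .$$
The first factor on the right is bounded. Integrating, we obtain $\|v\|_W^2\lesssim\sum c_{j,i}\alpha_{j,i}^2$.

Conversely, for $1\le j<k$, obtain $y_j$ from $I_{h_j}v$ by setting to zero the values at the nodes where $h_j^2W>1$. Put $y_0=0$, $h_0=2h_1$, $y_k=v$ and $v_j=y_j-y_{j-1}$.

If $h_j^2W(x)\le1$ at some point $x$, then $h_j\le r$. By (2.3), $W\approx W(x)$ within distance $O(h_j)$ of $x$. Hence $h_j^2W\lesssim1$ near the retained nodes, and $h_j^2W\ge c$ near the discarded nodes. Local stability gives
$$\|v-y_j\|_0\lesssim\|v-I_{h_j}v\|_0+\|v\|_{L^2(\{h_j^2W\ge c\})}.$$
Let $v=\sum\tilde v_i$ be optimal in (4.1). Then $\|v-I_{h_j}v\|_0\lesssim\sum_{i>j}\|\tilde v_i\|_0$, also for $j=0$ with $I_{h_0}=0$. Young's convolution inequality and the bound $\sum_{j:\,h_j^2W\ge c}h_j^{-2}\lesssim W$ now give
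$$\sum_{j=1}^kh_j^{-2}\|v_j\|_0^2\lesssim\sum_{j=0}^{k-1}h_j^{-2}\|v-y_j\|_0^2\lesssim\|v\|_W^2 .$$

For $j<k$, the function $v_j$ has nonzero coefficients only near retained nodes of level $j$ or $j-1$, where $c_{j,i}\approx h_j^{d-2}$. Its contribution is thus $O(h_j^{-2}\|v_j\|_0^2)$. By (4.2), the contribution of $v_k$ is $O(h_k^{-2}\|v_k\|_0^2+\int Wv_k^2)$. Finally, $\int Wy_{k-1}^2\lesssim\int Wv^2$, because $W$ is comparable to a constant near each retained node. Hence $\sum c_{j,i}\alpha_{j,i}^2\lesssim\|v\|_W^2$. ∎

From now on, Algorithm 3.1 uses $\mathcal B=\mathcal B_k$ on level $k$.

**Theorem 4.2.** *Fix $C_0$, and let $C_1$ and $h_*$ be given by Lemma 3.2 and Theorem 3.4. Put $\tilde\delta_h=\delta_h$ if $h\le h_*$, and $\tilde\delta_h=\sqrt\Lambda$ otherwise. There is $\gamma\in(0,1)$ such that every feasible $v\in V_h$ with $\mathcal E(v)\le C_0\Lambda$ satisfies*
$$\mathcal E(v^+)\le\gamma\,\mathcal E(v)+\tilde\delta_h^2, \tag{4.3}$$
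$$\|u-v^+\|_W^2+\Lambda^{-1}|\lambda-\lambda^+|^2\lesssim\mathcal E(v)+\tilde\delta_h^2. \tag{4.4}$$
*The constants, including $\gamma$, may depend on $C_0$.*

*Proof.* Estimate (3.7) holds on every level with $\tilde\delta_h$ in place of $\delta_h$, because its left side is $O(\sqrt\Lambda)$. By (3.6) and $\mathcal E(v^+)\ge0$, we have $\|y\|_W^2\le2\mathcal E(v)$. This gives (4.4).

Next, use (3.2), $J'(u)=\mu_*u$ and $(\mu_*-\mu)_+\le|\lambda^+-\lambda|$ to obtain
$$\mathcal E(v)\le\tfrac12\|e\|_W^2+\mu_*\mathcal M(v)\le\tfrac12\|e\|_W^2+\mu\mathcal M(v)+|\lambda^+-\lambda|\,\|z\|_*\|e\|_W .$$
Lemma 3.3, (3.7) and (3.6) now give
$$\mathcal E(v)\le C\big(\mathcal E(v)-\mathcal E(v^+)+\tilde\delta_h^2\big)$$
for some $C>1$. This is (4.3) with $\gamma=1-1/C$. ∎

### 4.2 The nested iteration and its error

We state the method and the main theorem in the original units. Let $k_0\ge1$ be the first index with $h_{k_0}\le\vartheta R/2$. Then $h_{k_0}\approx R$. For $s=0$, the index $k_0$ depends only on the fixed data.

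**Algorithm 4.1 (Multigrid method).**

1. Let $\varphi\in V_{h_{k_0}}$ be the piecewise linear hat function at a vertex of an element containing $Rx_*$. Let $v$ be the first feasible function among $2^iR^{-d/2}\varphi$, $i=0,1,\dots$.
2. For $k=k_0,\dots,n$, update $v$ by $m$ steps of Algorithm 3.1 in $V_{h_k}$.
3. Return the last pair $(\lambda^+,v^+)$ as $(\lambda^{h_n},u^{h_n})$.

For $\theta\in(0,1)$, set
$$\delta_{h_0}=\|u\|_W,\qquad \delta_n^*=\max_{0\le k\le n}\theta^{\,n-k}\delta_{h_k}.$$

**Theorem 4.3.** *Assume (A1)–(A3), and fix $K\ge K_0$, $\tau\in(0,\tau_0]$ and $\theta\in(0,1)$. There are $m_0$, $C$, $h_*>0$ and $\gamma\in(0,1)$, depending only on these parameters and the fixed data, such that the following holds for all $f$, $s$ and $Z$. For $m\ge m_0$ and $n\ge k_0$, Algorithm 4.1 gives*
$$\|u-u^{h_n}\|_W+\Lambda^{-1/2}|\lambda-\lambda^{h_n}|\le C\delta_n^*,\qquad 0\le J(u^{h_n})-E(u)\le C(\delta_n^*)^2. \tag{4.5}$$
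*If $h_n\le h_*R$ and $j$ further steps are taken on level $n$, then (4.5) holds with $\delta_{h_n}+\gamma^{j/2}\delta_n^*$ in place of $\delta_n^*$.*

*Proof.* We return to rescaled units.

*Step 1: the starting value.* The hat function $\varphi$ is supported in $\overline{B_*}$, and $h_{k_0}\approx1$. On $B_*$ we have $f(\overline u^2)\ge\Lambda/2$, so $\overline u\gtrsim1$ by Lemma 2.1. Thus $\xi=\pi(\mathbf 1_{B_*})$ satisfies $\xi\gtrsim1$ on $B_*$ and $0\le\xi\le u+\mathbf 1_{B_*}$. Inserting $\xi$ in (3.1) gives $\mathcal M(2^i\varphi)\ge c2^i-C$.

The search therefore stops with $i\lesssim1$. The starting value satisfies $\|v\|_0\lesssim1$ and $\|v\|_W^2\lesssim\Lambda$. By (3.2), $\mathcal E(v)\le C_0\Lambda$ for a constant $C_0$. All later iterates are feasible and, by (3.6), satisfy the same bound. Hence Theorem 4.2 applies to every step.

*Step 2: coarse levels.* We claim that
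$$\sqrt\Lambda\lesssim\delta_k^*\qquad\text{if }h_k\ge\min\{h_*,h_{k_0}\}. \tag{4.6}$$
Let $j\ge1$ and $h_j\ge L$, where $L$ is a large constant. Every element of level $j$ contains a point with $|x|\gtrsim h_j$, and there $W\gtrsim\Lambda h_j^2$ by (2.2). By (4.2) and (2.9),
$$\Lambda h_j^2\|P_{h_j}u\|_0^2\lesssim\|P_{h_j}u\|_W^2=(\omega u,P_{h_j}u)\lesssim\Lambda\|P_{h_j}u\|_0 .$$
Thus $\|P_{h_j}u\|_W^2\lesssim\Lambda/L^2$, and $\delta_{h_j}\ge\frac12\|u\|_W$ for large $L$.

Starting from a level $k$ as in (4.6), a bounded number of coarsenings leads either to $j=0$ or to $h_j\ge L$. This proves (4.6). In particular, $\tilde\delta_{h_k}\lesssim\delta_k^*$ on all levels.

*Step 3: induction.* Let $\mathcal E_k$ be the value of $\mathcal E$ on entering level $k$, and put $x_k=\mathcal E_k/(\delta_k^*)^2$. Steps 1 and 2 give $x_{k_0}\lesssim1$. By (4.3) and $\delta_{k+1}^*\ge\theta\delta_k^*$,
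$$x_{k+1}\le\theta^{-2}(\gamma^mx_k+C).$$
Choose $m_0$ with $\gamma^{m_0}\le\theta^2/2$. Then $x_k\lesssim1$ for all $k$. Since $\mathcal E$ does not increase, every iterate on level $n$ satisfies $0\le\mathcal E\lesssim(\delta_n^*)^2$. Applying (4.4) to the last step proves (4.5).

If $h_n\le h_*$, then $\tilde\delta_{h_n}=\delta_{h_n}$. The final assertion follows by iterating (4.3) and applying (4.4) once more. ∎

If $\delta_{h_k}\ge\theta\delta_{h_{k-1}}$ for $1\le k\le n$, then $\delta_n^*=\delta_{h_n}$. For a fixed problem, the hypothesis on the best approximation errors in [22] implies this for some $\theta$, so we recover (1.2). Without that hypothesis, $\delta_n^*$ still inherits any bound $\delta_{h_k}\le C'h_k^\alpha$ valid for $0\le k\le n$, provided $\theta\le2^{-\alpha}$.

The next result gives an explicit accuracy that holds even when the boundary layer is unresolved. It applies to both numerical examples of [22].

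**Corollary 4.4.** *In Theorem 4.3, let $s=0$, let $\Omega$ be convex, and let $\theta\le\frac12$. Then*
$$\frac{\|u-u^{h_n}\|_W}{\|u\|_W}+\frac{|\lambda-\lambda^{h_n}|}{\lambda}\lesssim\min\{h_n^{1/2},\ \Lambda^{1/4}h_n\}.$$

*Proof.* Here $R=1$ and $W\approx\Lambda$. Poincaré's inequality and Lemma 2.1 give $\lambda\approx\Lambda$. It suffices to prove $\delta_h^2\lesssim\min\{\Lambda h,\Lambda^{3/2}h^2\}$. If $\nu<1$, this follows from $\|\Delta u\|_0\lesssim1$. So let $\nu\ge1$, in which case $u\lesssim1$.

Take $\varrho=\rho/2$ in (2.5) and let $\varrho\to\infty$ in (2.6). This gives
$$0\le\lambda-f(u^2)\lesssim\min\{\Lambda,\rho^{-2}\},$$
and the same upper bound holds for $|Y|$. By (2.4), $\int\min\{\Lambda,\rho^{-2}\}^i\lesssim\Lambda^{i-1/2}$ for $i=1,2$. Since $\Delta u=Yu$, we obtain $\|\nabla u\|_0^2\lesssim\Lambda^{1/2}$ and $|u|_{H^2}^2\lesssim\Lambda^{3/2}$. Hence $\delta_h^2\lesssim\Lambda^{3/2}h^2$, which settles the case $h\le\Lambda^{-1/2}$.

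For larger $h$, put $c=\phi(\lambda)^{1/2}$. By (2.1), $0\le c-u\lesssim\min\{1,(\Lambda\rho^2)^{-1}\}$. Let $v_h\in V_h$ be the piecewise linear function equal to $c$ at all interior vertices. It differs from $c$ only on a set of measure $O(h)$. Therefore
$$\|u-v_h\|_W^2\lesssim\Lambda^{1/2}+h^{-1}+\Lambda h\lesssim\Lambda h. \qquad ∎$$

### 4.3 Work estimate

We assign unit cost to each arithmetic operation and to each exact integral over one element arising in $J$, $J'$, $\mathcal M$, $\mathcal M'$ or $c_{j,i}$. We regard the scalar $\nu$ as part of the input. It equals $f(1/|\Omega|)$ if $s=0$, and otherwise it is the root of one explicit monotone equation.

**Theorem 4.5.** *In this cost model and under the assumptions of Theorem 4.3, Algorithm 4.1 with $m=m_0$ needs at most $CN_n$ operations, where $C$ is independent of $f$, $s$, $Z$ and $n$.*

*Proof.* By Step 1 of the proof of Theorem 4.3, the starting value requires a bounded number of evaluations of $\mathcal M$. A step on level $k$ requires a bounded number of integrals per element and two applications of $\mathcal B_k$. Each application consists of successive restrictions, diagonal scalings and prolongations. It costs $O(\sum_{j\le k}\#\mathcal T_{h_j})=O(N_k)$. The total work is therefore $O(m_0\sum_{k=k_0}^nN_k)=O(N_n)$. ∎

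## 5 Concluding remarks

Under (A1)–(A3), and in the cost model of Section 4.3, the truncated multigrid method satisfies the error bound (4.5) with linear work. Its constants are uniform from the nearly linear regime to the Thomas–Fermi limit.

The result concerns the modified iteration and makes no claim about the original algorithms of [22]. Our assumptions allow arbitrarily high powers in $f$, but they exclude the unbounded $L^p$ potentials and some of the nonlinearities admitted there. The eigenvalue estimate is of first order, as in (1.2), while the energy estimate is of second order. We have not computed numerical values for $K_0$, $\tau_0$ and $m_0$, analyzed quadrature errors, or carried out experiments.
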